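# A short proof of the high-dimensional thresholds for hierarchical clustering of two populations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Agglomerative hierarchical clustering builds a dendrogram by repeatedly merging the two clusters that are closest under a chosen linkage function. It has been a standard tool for gene expression data since Eisen et al. [7]. Such data have far more variables than observations. This motivates high-dimension, low-sample-size (HDLSS) asymptotics, in which the dimension grows and the sample size is fixed.

Hall et al. [9] showed that pairwise distances concentrate in this limit under moment and mixing conditions. Borysov et al. [3] classified the dendrograms arising from two populations. In one behavior the populations are recovered, and in another one population absorbs the other point by point. Sarkar and Ghosh [11] explained the second behavior for average linkage in a Gaussian example. Egashira et al. [4] stated the thresholds between these behaviors for single, average and Ward's linkage, under two moment assumptions and unspecified regularity conditions. They also treated the subject in [5] and [6]. The latter includes growing sample sizes and more than two populations, which we do not consider.

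In this paper, we prove both threshold theorems of [4] from the two moment assumptions alone. The sample sizes are fixed and arbitrary, and ties may be broken in any way. One lemma and one merging argument cover all three linkages and both sides of the threshold. Three observations keep the proof short.

1. Only Ward's linkage has to be computed. Pairwise distances are its special case for singletons.
2. Single and average linkage lie between the minimum and the root mean square of the pairwise distances. Hence no square root has to be expanded, and the signal never has to be compared with the total variance.
3. There is no need to track the dendrogram by induction or by an update formula. It is enough to inspect the first merge between the populations and, for the second behavior, to exclude merges inside the noisier population.

The ingredients are classical. The expansion of the squared distance between sample means, and its control by second moments, are familiar from Bai and Saranadasa [2] and Aoshima and Yata [1]. Excluding a merge because a cheaper one is available is the usual way to prove recovery; see Großwendt et al. [8] for Ward's method on well-separated data. Khalifa [10] treated together all linkages lying between the minimum and maximum pairwise distances, a class that excludes Ward's. We invoke no result from these papers.

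The text [4] contains no proofs, and we did not have access to the arguments of [3], [5] or [6]. Our claim of simplicity therefore rests on the reductions above, not on a line-by-line comparison with those papers.

## 2 Formulation of the Clustering Procedure

### 2.1 Agglomerative clustering

The procedure starts from singletons. Each step merges two current clusters $U,T$ that minimize a linkage function $D(U,T)$, until one cluster remains. Observations are distinguished by their indices, even if their values coincide.

### 2.2 Linkage functions

Let $U,T$ be disjoint nonempty sets of observations, with sizes $a,b$ and sample means $\bar{\boldsymbol x}_U,\bar{\boldsymbol x}_T$. Let $\|\cdot\|$ be the Euclidean norm.

1. Single linkage function

$$D_1(U,T)=\min_{\boldsymbol x\in U,\ \boldsymbol y\in T}\|\boldsymbol x-\boldsymbol y\|$$

2. Average linkage function

$$D_2(U,T)=\frac1{ab}\sum_{\boldsymbol x\in U}\sum_{\boldsymbol y\in T}\|\boldsymbol x-\boldsymbol y\|$$

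3. Ward's linkage function

$$D_3(U,T)=\sqrt{\frac{2ab}{a+b}}\,\|\bar{\boldsymbol x}_U-\bar{\boldsymbol x}_T\|$$

The third is the criterion of Ward [12], since merging $U$ and $T$ raises the within-cluster sum of squares by

$$a\|\bar{\boldsymbol x}_U-\bar{\boldsymbol x}_{U\cup T}\|^2+b\|\bar{\boldsymbol x}_T-\bar{\boldsymbol x}_{U\cup T}\|^2=D_3(U,T)^2/2.$$

## 3 Asymptotic behaviors

For $i=1,2$, let $\boldsymbol X_i=\{\boldsymbol x_{i1},\dots,\boldsymbol x_{in_i}\}$ be an i.i.d. sample from a $d$-variate population with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$. The two samples are independent. We consider two of the behaviors introduced by Borysov et al. [3], as formulated in [4].

(A): Every step before the last merges two clusters from the same sample, and the last step merges $\boldsymbol X_1$ with $\boldsymbol X_2$.

(B): The points of $\boldsymbol X_1$ are first merged into one cluster. The points of $\boldsymbol X_2$ then join that cluster one at a time.

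Put $\tau_i=\mathrm{tr}(\boldsymbol\Sigma_i)$, and label the populations so that $\tau_1\le\tau_2$. Let

$$\Delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2,\quad \Delta_\Sigma=\tau_2-\tau_1,\quad \Delta_M=\max\{\Delta,\Delta_\Sigma\},\quad K_i=\mathrm{Var}\big[\|\boldsymbol x_{i1}-\boldsymbol\mu_i\|^2\big].$$

All limits are taken as $d\to\infty$ with $n_1,n_2\ge1$ fixed. The moment assumptions of [4], which presuppose $\Delta_M>0$, are as follows.

(A-i): $\mathrm{tr}(\boldsymbol\Sigma_i^2)/\Delta_M^2\to0$ for $i=1,2$;

(A-ii): $K_i/\Delta_M^2\to0$ for $i=1,2$.

When $\Delta=0$, the ratios in the theorems are read as $+\infty$.

**Theorem 3.1.** *Assume (A-i) and (A-ii), and use single or average linkage.*

(1) *If $\limsup_{d\to\infty}\Delta_\Sigma/\Delta<1$, then (A) occurs with probability tending to $1$.*

(2) *If $\liminf_{d\to\infty}\Delta_\Sigma/\Delta>1$, then (B) occurs with probability tending to $1$.*

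This threshold compares the expected squared distance between the samples, $\tau_1+\tau_2+\Delta$, with the one inside $\boldsymbol X_2$, which is $2\tau_2$.

**Theorem 3.2.** *Assume (A-i) and (A-ii), and use Ward's linkage.*

(1) *If $\limsup_{d\to\infty}\Delta_\Sigma/(n_1\Delta)<1$, then (A) occurs with probability tending to $1$.*

(2) *If $\liminf_{d\to\infty}\Delta_\Sigma/(n_1\Delta)>1$, then (B) occurs with probability tending to $1$.*

The factor $n_1$ appears because Ward's linkage uses the mean of $\boldsymbol X_1$. Averaging divides the variance by $n_1$ and leaves $\Delta$ unchanged.

## 4 Proofs

Fix $D\in\{D_1,D_2,D_3\}$ and put $H=D^2/2$, so that each step minimizes $H$. For an integer $p\ge1$, let

$$\kappa_p=1\ \text{ for } D_1,D_2,\qquad \kappa_p=p\ \text{ for } D_3.$$

In the estimates below, sets of observations are given by fixed sets of indices, which depend neither on $d$ nor on the data.

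### 4.1 A common estimate for the three linkage functions

**Lemma 4.1.** *Assume (A-i) and (A-ii). Let $U,T$ be disjoint nonempty sets of observations.*

(i) *If $U\cup T\subseteq\boldsymbol X_i$, then $H(U,T)=\tau_i+o_P(\Delta_M)$.*

(ii) *If $T\subseteq\boldsymbol X_2$ and $p=|U\cap\boldsymbol X_1|\ge1$, then there is $\theta=\theta(U,T)\in(0,1)$, not depending on $d$, such that*

$$H(U,T)\le\tau_2+\theta(\kappa_p\Delta-\Delta_\Sigma)+o_P(\Delta_M).$$

*Equality holds if $U\subseteq\boldsymbol X_1$.*

*Proof.* Let $a=|U|$, $b=|T|$ and $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2$.

*Ward's linkage.* Write each observation as its mean plus a centered vector, and expand $H=\frac{ab}{a+b}\|\bar{\boldsymbol x}_U-\bar{\boldsymbol x}_T\|^2$. Then $H-E[H]$ is a fixed linear combination of variables of the forms

$$\|\boldsymbol e\|^2-\tau_i,\qquad \boldsymbol e^\top\boldsymbol e',\qquad \boldsymbol\mu^\top\boldsymbol e,$$

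where $\boldsymbol e,\boldsymbol e'$ are the centered versions of distinct observations from $\boldsymbol X_i,\boldsymbol X_j$. Their second moments are, respectively,

$$K_i,\qquad \mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)\le\{\mathrm{tr}(\boldsymbol\Sigma_i^2)\,\mathrm{tr}(\boldsymbol\Sigma_j^2)\}^{1/2},\qquad \boldsymbol\mu^\top\boldsymbol\Sigma_i\boldsymbol\mu\le\Delta\{\mathrm{tr}(\boldsymbol\Sigma_i^2)\}^{1/2}.$$

All three are $o(\Delta_M^2)$, so Chebyshev's inequality gives $H=E[H]+o_P(\Delta_M)$.

In (i), $E[H]=\frac{ab}{a+b}(\tau_i/a+\tau_i/b)=\tau_i$. In (ii),

$$E[H]=\frac{ab}{a+b}\left(\frac{p^2\Delta}{a^2}+\frac{a\tau_2-p\Delta_\Sigma}{a^2}+\frac{\tau_2}{b}\right)=\tau_2+\frac{pb}{a(a+b)}\,(p\Delta-\Delta_\Sigma).$$

Thus (ii) holds with equality and $\theta=pb/\{a(a+b)\}$.

*Single and average linkage.* Put $h(\boldsymbol x,\boldsymbol y)=\|\boldsymbol x-\boldsymbol y\|^2/2$, which is the case $a=b=1$ above. Up to $o_P(\Delta_M)$, it equals $\tau_i$ for a pair inside $\boldsymbol X_i$, and $\tau_2+(\Delta-\Delta_\Sigma)/2$ for a pair from different samples. Since $D_1\le D_2$ and a mean is at most the root mean square,

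$$\min_{\boldsymbol x\in U,\ \boldsymbol y\in T}h(\boldsymbol x,\boldsymbol y)\ \le\ H(U,T)\ \le\ \frac1{ab}\sum_{\boldsymbol x\in U}\sum_{\boldsymbol y\in T}h(\boldsymbol x,\boldsymbol y).$$

In (ii), a fraction $p/a$ of the pairs come from different samples and the rest lie inside $\boldsymbol X_2$. The upper bound therefore gives the inequality with $\theta=p/(2a)$. If each of $U,T$ lies in a single sample, all $ab$ pairs are of one type, so the two bounds agree up to $o_P(\Delta_M)$. This gives (i) and the equality in (ii). $\square$

### 4.2 Proof of Theorems 3.1 and 3.2

Put $\kappa=\kappa_{n_1}\ge1$. For some $\varepsilon\in(0,1)$ and all large $d$, the hypotheses of either theorem give the following.

- In case (1), $\Delta_\Sigma\le(1-\varepsilon)\kappa\Delta$. Hence $\kappa\Delta-\Delta_\Sigma\ge\varepsilon\kappa\Delta\ge\varepsilon\Delta_M$.
- In case (2), $\kappa\Delta\le(1-\varepsilon)\Delta_\Sigma$. Hence $\Delta_\Sigma=\Delta_M$ and $\Delta_\Sigma-\kappa\Delta\ge\varepsilon\Delta_M$.

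Let $S,S'$ be disjoint nonempty subsets of $\boldsymbol X_1$, let $T,T'$ be disjoint nonempty subsets of $\boldsymbol X_2$, and let $U\supseteq\boldsymbol X_1$ be disjoint from $T$. Lemma 4.1 gives each of the following, up to $o_P(\Delta_M)$, for every choice of the sets appearing in it:

$$H(S,T)-H(S,S')=(1-\theta)\Delta_\Sigma+\theta\kappa_{|S|}\Delta\qquad\text{in both cases},\tag{4.1}$$

$$H(\boldsymbol X_1,T)-H(T,T')=\theta(\kappa\Delta-\Delta_\Sigma)\qquad\text{in case (1)},\tag{4.2}$$

$$H(T,T')-H(S,S')=\Delta_\Sigma\qquad\text{in case (2)},\tag{4.3}$$

$$H(T,T')-H(U,T)\ge\theta(\Delta_\Sigma-\kappa\Delta)\qquad\text{in case (2)}.\tag{4.4}$$

In the indicated cases, each right-hand side is at least a positive constant times $\Delta_M$. The number of choices of sets is finite and independent of $d$. So, with probability tending to $1$, the corresponding left-hand sides are positive for all choices simultaneously. We run the procedure on this event.

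Consider the first step that joins points from different samples. It merges some $S\subseteq\boldsymbol X_1$ with some $T\subseteq\boldsymbol X_2$, and every cluster present just before it lies in one sample. If $S\ne\boldsymbol X_1$, another cluster $S'\subseteq\boldsymbol X_1$ is present, and merging $S$ with $S'$ would be cheaper by (4.1). Hence $S=\boldsymbol X_1$.

In case (1), the same reasoning with (4.2) gives $T=\boldsymbol X_2$. This is (A).

In case (2), since $\boldsymbol X_1$ occurs as a cluster, at every step there are either two clusters $S,S'\subseteq\boldsymbol X_1$ or one cluster $U\supseteq\boldsymbol X_1$. By (4.3) or (4.4), respectively, two clusters $T,T'\subseteq\boldsymbol X_2$ are never the cheapest pair. Each point of $\boldsymbol X_2$ therefore remains a singleton until it joins the cluster containing $\boldsymbol X_1$. This is (B). $\square$

**Remark 4.1.** Behavior (A) does not prescribe which sample is assembled first. If also $\liminf_{d\to\infty}\Delta_\Sigma/\Delta_M>0$, then the left-hand side of (4.3) is positive with probability tending to $1$ in case (1) as well. In that event, $\boldsymbol X_1$ is complete before any merge inside $\boldsymbol X_2$.

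This order can fail without an extra condition. For normal populations with identity covariance matrices, $\Delta=d$ and $n_1=n_2\ge2$, symmetry and (A) show that the first merge lies inside $\boldsymbol X_2$ with probability tending to $1/2$.

## References

[1] Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, 66, 983–1010.

[2] Bai, Z., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6, 311–329.

[3] Borysov, P., Hannig, J., Marron, J.S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124, 465–479.

[4] Egashira, K., Yata, K., Aoshima, M. (n.d.). Hierarchical clustering and its asymptotic behaviors in high-dimensional settings. Extended abstract of a talk.

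[5] Egashira, K., Yata, K., Aoshima, M. (2022). On high-dimensional asymptotic properties of hierarchical clustering (in Japanese). *RIMS Kôkyûroku*, 2221, 30–37.

[6] Egashira, K., Yata, K., Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *Journal of Multivariate Analysis*, 199, 105251.

[7] Eisen, M.B., Spellman, P.T., Brown, P.O., Botstein, D. (1998). Cluster analysis and display of genome-wide expression patterns. *Proceedings of the National Academy of Sciences of the United States of America*, 95, 14863–14868.

[8] Großwendt, A., Röglin, H., Schmidt, M. (2019). Analysis of Ward's method. arXiv:1907.05094.

[9] Hall, P., Marron, J.S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

[10] Khalifa, O. (2026). Consistency of optimal matching-based clustering for mixtures of Markov chains. arXiv:2609.21985.

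[11] Sarkar, S., Ghosh, A.K. (2016). On perfect clustering of high dimension, low sample size data. arXiv:1612.09121.

[12] Ward, J.H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 236–244.
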